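\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Bounds for Continuous-Valued Treatment Effects:\\ A Short Proof by Swapping Mixture Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a continuous treatment is confounded by unobserved variables, its Conditional Average Potential Outcome (CAPO) can only be bounded. \citet{baitairian} expressed the sharp bounds under the Continuous Marginal Sensitivity Model in terms of tail means of the outcome. We give a short, self-contained proof of their theorem. It rests on an identity borrowed from differential privacy: the sensitivity model holds exactly when the observed and the potential outcome are mixtures of the same two laws, with the two mixing weights exchanged. The formula then follows from one elementary inequality, and sharpness from treating the mixture label as the hidden confounder. No duality theorem or candidate weight function is needed. The same argument shows that a single causal model attains either bound at all treatment values at once.
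\end{abstract}

\section{INTRODUCTION}

Many exposures of interest, such as a drug dose or a pollution level, vary continuously and are studied without randomization. Their effects are identified if every confounder is recorded. Since the data cannot confirm this, a sensitivity analysis allows a limited amount of hidden confounding and reports the effects that remain possible.

For binary treatments, a standard choice is the \textit{Marginal Sensitivity Model} of \citet{tan}. Its sharp bounds were obtained by \citet{dornguo} and related to the \textit{Conditional Value at Risk} (CVaR) by \citet{dgk}. For continuous treatments, \citet{jesson} introduced the \textit{Continuous Marginal Sensitivity Model} (CMSM), \citet{bonvini} derived quantile-based bounds under a restriction of the same kind, and \citet{frauen} proved sharp bounds for a wider family of structural causal models. Theorem~3.1 of \citet{baitairian} gives the sharp CMSM interval in closed form in the potential outcome framework.

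In this paper, we reprove that theorem by splitting the population into two hidden types, whose proportions are exchanged when one passes from observation to intervention. The same split yields both the bounds and the causal models that attain them. The three ingredients are known in other fields. The split is the reduction of a differentially private mechanism to randomized response \citep{kov,mv}. The inequality is the trimming bound of \citet{hm}, proved in the manner of \citet{ru}. The joint law of treatment and confounder is an angular-linear distribution of the type introduced by \citet{jw}. Our contribution is to combine them, and each is proved where it is used.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:bounds} states the theorem and explains the argument, which Section~\ref{sec:comparison} compares with earlier ones. The full proof is in Appendix~\ref{app:main}. The other appendices contain complements that it does not use.

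\section{PROBLEM SETTING AND NOTATIONS}\label{sec:setting}

\subsection{Notations and Assumptions}

We observe covariates $\X$, a treatment $T\in\mathcal T\subseteq\mathbb R$ and a real outcome $Y=Y(T)$, where $Y(t)$ is the potential outcome at dose $t$. The CAPO and the \textit{Average Potential Outcome} (APO) at a dose $\tau$ are
\[
\theta(\tau,\x)=\E[Y(\tau)\mid\X=\x]\qquad\text{and}\qquad\theta(\tau)=\E[Y(\tau)].
\]
Given $\X=\x$, the treatment has a density $f(t|\x)$, positive on $\mathcal T$. Given $\X=\x$ and $T=t$, the outcome has a density $p_{\x,t}$, a finite mean $\eta(t,\x)$, and quantiles $q^{\x,t}_\upsilon$, $0<\upsilon<1$. Outcome densities are also part of the setting of \citet{baitairian}, and Appendix~\ref{app:atoms} shows how to do without them. As in that paper, conditional laws are fixed measurable versions for which Bayes' formula and consistency hold at the points considered.

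A \textit{compatible model} is a joint law of $\X$, $T$, the potential outcomes and possibly further variables, under which $(\X,T,Y(T))$ has the observed law.

\subsection{Continuous Marginal Sensitivity Model}

Fix $\Gamma\ge1$ and put $\gamma=\Gamma/(1+\Gamma)$.

\begin{definition}[\citealp{jesson}]
A model satisfies the CMSM at $\tau$ if, for all $\x$ and $y$,
\begin{equation}\label{eq:cmsm}
\Gamma^{-1}\le\frac{f(\tau\mid\X=\x,\,Y(\tau)=y)}{f(\tau|\x)}\le\Gamma .
\end{equation}
\end{definition}

A second formulation asks for a variable $U$ such that $Y(\tau)$ and $T$ are independent given $(\X,U)$, and
\begin{equation}\label{eq:cmsmU}
\Gamma^{-1}\le\frac{f(\tau\mid\X=\x,\,U=u)}{f(\tau|\x)}\le\Gamma .
\end{equation}
We work with \eqref{eq:cmsm}. The models we construct satisfy both formulations.

\section{BOUNDS FOR THE CAPO AND APO}\label{sec:bounds}

\subsection{Weight Function}

Let $\mathcal W$ be the set of measurable functions $w(y,\x,t)$ with values in $[\Gamma^{-1},\Gamma]$ such that $w(\cdot,\x,t)\,p_{\x,t}$ integrates to one for all $(\x,t)$. If $\rho(y)$ denotes the ratio in \eqref{eq:cmsm}, Bayes' formula and consistency give
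\begin{equation}\label{eq:bayes}
p_{\x,\tau}(y)\dd y=\rho(y)\,\PP\bigl(Y(\tau)\in\mathrm dy\mid\X=\x\bigr).
\end{equation}
Thus the CMSM at $\tau$ says exactly that, given $\X=\x$, the density of $Y(\tau)$ is $w(\cdot,\x,\tau)\,p_{\x,\tau}$ for some $w\in\mathcal W$, with $w=1/\rho$ at the dose $\tau$. The CAPO then equals
\begin{equation}\label{eq:objective}
\theta_w(\tau,\x):=\int y\,w(y,\x,\tau)\,p_{\x,\tau}(y)\dd y
=\eta(\tau,\x)+\E_{\X=\x,T=\tau}\bigl[(Y-\eta(\tau,\x))\,w(Y,\x,\tau)\bigr].
\end{equation}

\subsection{Sharp Bounds for the CAPO and APO}

Define $\theta^-(\tau,\x)=\inf_{w\in\mathcal W}\theta_w(\tau,\x)$ and $\theta^+(\tau,\x)=\sup_{w\in\mathcal W}\theta_w(\tau,\x)$.

\begin{theorem}[\citealp{baitairian}, Theorem~3.1]\label{thm:main}
With $Q^+=\{Y>q^{\x,\tau}_\gamma\}$ and $Q^-=\{Y\le q^{\x,\tau}_{1-\gamma}\}$,
\begin{equation}\label{eq:main}
\theta^\pm(\tau,\x)=\eta(\tau,\x)+\frac{2\gamma-1}{\gamma}\,
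\E_{\X=\x,T=\tau}\bigl[Y-\eta(\tau,\x)\,\big|\,Q^\pm\bigr].
\end{equation}
These bounds are sharp: the values of $\theta(\tau,\x)$ over the compatible models that satisfy the CMSM at $\tau$ form exactly the interval $[\theta^-(\tau,\x),\theta^+(\tau,\x)]$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is that the observed density $p$ and an admissible density $g=wp$ can always be written as
\begin{equation}\label{eq:swap}
p=(1-\gamma)\,a+\gamma\,b,\qquad g=\gamma\,a+(1-\gamma)\,b,
\end{equation}
for two probability densities $a$ and $b$. Units of type $a$ make up a fraction $\gamma$ of the population, but only a fraction $1-\gamma$ of those who received the dose. The CAPO is therefore largest when they are the top $1-\gamma$ of the observed outcomes, and smallest when they are the bottom $1-\gamma$. To produce these proportions at every dose, we place the confounder on a circle and let type $a$ be an arc that turns with the dose.

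This construction handles all doses together, which gives the following result, proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
A measurable function $\vartheta(t,\x)$ is the CAPO of a compatible model satisfying the CMSM at every dose if and only if $\theta^-\le\vartheta\le\theta^+$. If $\E\int|y|\,p_{\X,\tau}(y)\dd y<\infty$, the possible values of the APO at $\tau$ form the interval $[\E\,\theta^-(\tau,\X),\E\,\theta^+(\tau,\X)]$. Both statements also hold under formulation \eqref{eq:cmsmU}.
\end{corollary}

\section{COMPARISON WITH EARLIER PROOFS}\label{sec:comparison}

\subsection{Value of the Bounds}

\citet{baitairian} give two proofs of \eqref{eq:main}. The first passes to the density ratio $(w-\Gamma^{-1})/(1-\Gamma^{-1})$, which is our $a/p$, and then cites the dual representation of the CVaR \citep{herdegen}. What we add to this substitution is the second component $b$.

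Their second proof is a Neyman--Pearson argument, with the same extremal weights as in \citet[Lemma~2]{bonvini}; see \citet{dornguo} for the binary case. It is the simplest earlier self-contained proof we know. One proposes the weight $\Gamma^{\operatorname{sign}(y-q)}$, checks its normalization, proves its optimality, and then converts its value into a tail mean. With \eqref{eq:swap}, only the optimality step remains, as a one-sided inequality. The extremal split is just the law of total probability for the event $Q^\pm$, and the objective has the form \eqref{eq:main} from the start. The earlier proof was already short, so the saving in this half is modest.

\subsection{Sharpness}

The larger gain concerns sharpness. To show that no smaller interval is valid, one must know that the extremal weights come from causal models. This calls for a treatment density that depends on the confounder, integrates to one over the doses, and averages to $f(t|\x)$ over the confounder. Both proofs of \citet{baitairian} stop at the optimization over weights. \citet[Theorem~1 and Corollary~1]{frauen} do establish sharpness over causal models, for more general effects than ours. Their result is stated for one dose at a time and goes through extremal distribution functions, from which means are recovered by monotonicity.

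Here no extremal distribution function or monotonicity argument is required. One construction serves for both endpoints and all interior values, and checking it comes down to the two identities $\gamma/\Gamma=1-\gamma$ and $(1-\gamma)\Gamma=\gamma$.

\section{CONCLUSION AND PERSPECTIVES}

The CMSM amounts to exchanging the proportions of two hidden types, and this fact gives both halves of Theorem~\ref{thm:main}. It also shows that imposing the model at all doses does not narrow the interval at any one of them. The individual response curves in our construction may jump, which the CMSM permits, so we make no claim of sharpness under added smoothness assumptions on these curves. It would be interesting to find a similar argument for models that compare pairs of doses, such as those of \citet{dalal}.

\appendix

\section{PROOFS AND ADDITIONAL DETAILS}

We condition on $\X=\x$ throughout and drop $\x$ from the notation.

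\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $p=p_\tau$, $m(h)=\int y\,h(y)\dd y$ and $\eta=m(p)$. If $\Gamma=1$, then $w\equiv1$, both sides of \eqref{eq:main} equal $\eta$, and Step~3 applies with $a_t=b_t=p_t$. So let $\Gamma>1$.

\paragraph{Step 1: swap.}
For any probability density $g$, the linear system \eqref{eq:swap} has the unique solution
\begin{equation}\label{eq:ab}
a=\frac{\Gamma g-p}{\Gamma-1},\qquad b=\frac{\Gamma p-g}{\Gamma-1}.
\end{equation}
Both functions integrate to one, and both are nonnegative if and only if $\Gamma^{-1}p\le g\le\Gamma p$. Choosing an admissible $g=wp$ is therefore the same as choosing a \textit{split} $p=(1-\gamma)a+\gamma b$ into two probability densities. By the formula for $a$,
\begin{equation}\label{eq:mean}
\theta_w=m(g)=\eta+(1-\Gamma^{-1})\bigl(m(a)-\eta\bigr),\qquad\text{where}\quad 1-\Gamma^{-1}=\frac{2\gamma-1}{\gamma}.
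\end{equation}

\paragraph{Step 2: trim.}
Let $q=q_\gamma$, so that $\int_q^\infty p=1-\gamma$. Every split has $a\le p/(1-\gamma)$, hence
\begin{equation}\label{eq:trim}
m(a)-q\le\int_q^\infty(y-q)\,a(y)\dd y\le\int_q^\infty(y-q)\,\frac{p(y)}{1-\gamma}\dd y=\E_{T=\tau}[Y\mid Q^+]-q .
\end{equation}
Equality holds for the split of $p$ into its conditional densities given $Q^+$ and given the complement. With \eqref{eq:mean}, this proves \eqref{eq:main} for $\theta^+$. Replacing $Y$ by $-Y$ proves it for $\theta^-$. Conditional quantiles are measurable, so these two splits, made at every $(\x,t)$, define weights $w^+,w^-\in\mathcal W$. Their convex combinations show that $\theta_w$ takes every value in $[\theta^-,\theta^+]$.

\paragraph{Step 3: rotate.}
By \eqref{eq:bayes} and \eqref{eq:objective}, every compatible CMSM model has CAPO $\theta_w$ for some $w\in\mathcal W$. It remains to obtain every $w\in\mathcal W$ from such a model.

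Let $(a_t,b_t)$ be given by \eqref{eq:ab} for $p_t$ and $g_t=w(\cdot,t)p_t$, and let $F$ be the distribution function of $f$. On the circle $\mathbb R/\mathbb Z$, let $r=\Gamma^{-1}$ on the arc $I=[0,\gamma)$ and $r=\Gamma$ elsewhere. Then $r$ is a probability density, with mass $\gamma/\Gamma=1-\gamma$ on $I$ and mass $(1-\gamma)\Gamma=\gamma$ off $I$. Define a model as follows.
\begin{itemize}
\item Draw $U$ uniformly on the circle. Given $U=u$, draw $T$ with density $f(t)\,r(u+F(t))$. This integrates to one because $F$ carries $f(t)\dd t$ to the uniform law.
\item Draw $V$ uniformly on $(0,1)$, independently of $(U,T)$. Let $Y(t)$ be the $V$-quantile of $a_t$ if $U+F(t)\in I$, and of $b_t$ otherwise. Put $Y=Y(T)$.
\end{itemize}
Integrating out $u$ shows that $T$ has density $f$, and that $U+F(t)$ has density $r$ given $T=t$. The event $\{U+F(t)\in I\}$ thus has probability $\gamma$, but conditional probability $1-\gamma$ given $T=t$. Consequently,
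\[
Y\mid T=t\ \sim\ (1-\gamma)a_t+\gamma b_t=p_t,\qquad
Y(t)\ \sim\ \gamma a_t+(1-\gamma)b_t=g_t .
\]
The construction is measurable in $\x$, so drawing $\X$ from its observed law gives a compatible model with CAPO $\theta_w$. At every dose it satisfies \eqref{eq:cmsm}, by \eqref{eq:bayes}, and also \eqref{eq:cmsmU}, since $\Gamma^{-1}\le r\le\Gamma$. In particular, the treatment densities appearing in both are positive. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

Theorem~\ref{thm:main} gives necessity. Conversely, write $\vartheta=\lambda\theta^++(1-\lambda)\theta^-$ with $\lambda(t,\x)\in[0,1]$ measurable, and apply Step~3 to $w=\lambda w^++(1-\lambda)w^-$. For the APO, average the bounds over $\X$ and let $\lambda$ run through the constants in $[0,1]$.

These models satisfy \eqref{eq:cmsmU}. Moreover, \eqref{eq:cmsmU} implies \eqref{eq:cmsm}: by conditional independence, for every Borel set $B$,
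\[
\PP(Y\in B\mid T=\tau)=\E\left[\PP(Y(\tau)\in B\mid U)\,\frac{f(\tau\mid U)}{f(\tau)}\right],
\]
which lies between $\Gamma^{-1}$ and $\Gamma$ times $\PP(Y(\tau)\in B)$. So the two formulations allow the same values. \qed

\subsection{Conditioning on a Single Dose}

Although $\{T=\tau\}$ is a null event, Step~3 does not exploit the freedom to alter a conditional law there. In that model, the density of $Y(\tau)$ given $T=s$ is
\[
\alpha(s)\,a_\tau+(1-\alpha(s))\,b_\tau,\qquad\text{where}\quad\alpha(s)=\int_I r\bigl(v+F(s)-F(\tau)\bigr)\dd v .
\]
The function $\alpha$ is continuous, because $F$ is continuous and $r$ is bounded, and $\alpha(\tau)=1-\gamma$. Hence this density tends to $p_\tau$ in $L^1$ as $s\to\tau$, and the version used at $\tau$ is the continuous one.

\subsection{Outcomes without a Density}\label{app:atoms}

Suppose only that the observed conditional law $p$ has a finite mean. Steps~1 and~3 hold unchanged when $p$, $g$, $a$ and $b$ are read as measures. In Step~2, represent $Y$ as $q_R$ with $R$ uniform on $(0,1)$, and split its law according to whether $R>\gamma$. Then $a$ is carried by $[q_\gamma,\infty)$ and $b$ by $(-\infty,q_\gamma]$, so both inequalities in \eqref{eq:trim} are equalities for this split. Theorem~\ref{thm:main} therefore holds for every such outcome, with $Q^+=\{R>\gamma\}$ and $Q^-=\{R\le1-\gamma\}$.

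These events agree almost surely with the original ones when there is no atom at the relevant quantile. Otherwise the change can be necessary. For $Y$ uniform on $\{0,1,2,3\}$ and $\Gamma=2$, the supremum is $17/8$, whereas conditioning on $\{Y>q_\gamma\}$ in \eqref{eq:main} would give $9/4$.

\end{document}
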